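\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\kmax}{k_{\mathrm{max}}}
\newcommand{\hol}[1]{\mathcal{H}(#1)}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Perfect Clustering in Nonuniform Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan and Lubberts showed that a spectral embedding clusters the interactions of a blockmodel hypergraph perfectly when the signal is strong enough. We give a short proof of their theorem whose only outside ingredients are the inequalities of McDiarmid and Weyl. The true and estimated embeddings are images of two orthonormal frames under the same matrix, so it suffices to compare the frames in the Frobenius norm. The resulting bound is nonasymptotic, has a better dependence on the interaction sizes, and does not involve the condition number of the mean incidence matrix.
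\end{abstract}

\section{Introduction}
\label{sec:intro}

Many networks are observed as a list of group events, such as emails or synapses, which vary in size and may repeat. The interaction hypergraphs of \citet{chan2025} model such data by treating each event as a sampling unit. In their blockmodel, every interaction has a type, which counts its members from each class of nodes. Their main result (Theorem~8 of that paper) bounds the error of a spectral embedding uniformly over the interactions, and concludes that hierarchical clustering recovers the types.

The original proof applies the matrix Bernstein inequality twice and the Davis--Kahan theorem twice. It then derives approximate commutation relations for the matrices of singular values and for their inverses, controls the right singular vectors through a self-bounding inequality, and finally rescales them. Three observations let us avoid this:
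\begin{itemize}
\item If $R$ is the incidence matrix, then both embeddings equal $R^\top$ times a matrix with orthonormal columns. The error for an interaction of size $k$ is thus at most $\sqrt{k}$ times the distance between these two matrices. No singular value or right singular vector needs to be estimated.
\item That distance is controlled by the action of the noise on the class indicator vectors. After normalization their entries are of order $n^{-1/2}$, where $n$ is the number of nodes. This is exactly the factor that the theorem requires.
\item The Frobenius norm is accurate enough throughout. It is a Euclidean norm, so a scalar concentration inequality suffices, and the dependence within an interaction plays no part in the estimate.
\end{itemize}

Earlier work obtains perfect clustering of the nodes of a graph from bounds in the $2\to\infty$ norm \citep{lyzinski2014}; see \citet{cape2019} for the general theory. For hypergraphs, entrywise eigenvector bounds have been used to recover communities \citep{gaudio2023} and planted cliques \citep{alaluusua2026}. \citet{wu2024} estimate hyperedge embeddings by likelihood methods, in a model with independent incidences. The view of spectral clustering as a projection of the data columns onto an estimated subspace is familiar from \citet{mcsherry2001} and \citet{vu2018}.

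The closest work is \citet{chan2025} itself, which contains the only proof of the theorem known to us. From it we take the spectrum of the mean matrix, the use of Weyl's inequality, the fact that $R$ and its mean have the same class sums (their Lemmas~6, 7 and~11), and the induction for complete linkage. All of these are proved again here. Our other tools are classical: the residual form of the $\sin\Theta$ argument \citep{davis1970}, Procrustes alignment \citep[as in][]{yu2015}, and the bounded differences proof of Hoeffding's inequality for vectors \citep[Chapter~6]{boucheron2013}. Our contribution is the reduction of the theorem to these few steps.

Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:theory} states the results, including a correction to a numerical threshold in the original statement, and Section~\ref{sec:discussion} concludes. The proofs are in Appendix~\ref{sec:proofs}, and Appendix~\ref{sec:threshold} shows why the correction is needed.

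\section{Model and notation}
\label{sec:model}

We keep the notation of \citet{chan2025} where possible, so that the statements can be compared directly.

\subsection{Notation}

We write $\|v\|$ for the Euclidean norm and $\mathbf{1}$ for the all-ones vector. A matrix $M$ has $p$th column $M_{*p}$, Frobenius norm $\|M\|_F$, and largest Euclidean row norm $\|M\|_{2\to\infty}$. Eigenvalues $\lambda_i(M)$ and singular values $\sigma_i(M)$ are listed in decreasing order. For square $M$, the matrix $\hol{M}$ is obtained by setting the diagonal to zero. An event has \emph{overwhelming probability} if its complement has probability $O(m^{-a})$ for every fixed $a>0$.

\subsection{Interaction hypergraphs}

\begin{definition}[Hyper-SBM]
Partition the nodes $\{1,\dots,n\}$ into $d$ classes of sizes $n_1,\dots,n_d$. Fix a \emph{type matrix} $\cT=(\tau_{rp})\in\mathbb{Z}^{d\times m}$ with $0\le\tau_{rp}\le n_r$, whose columns $\tau_p$ are the \emph{type vectors}. The interaction $e_p$ consists of a uniformly random set of $\tau_{rp}$ nodes from each class $r$, all of these sets being independent. The \emph{incidence matrix} $R\in\{0,1\}^{n\times m}$ has $R_{ip}=1$ exactly when $i\in e_p$.
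\end{definition}

The sizes $k_p=|e_p|=\sum_r\tau_{rp}$ have maximum $\kmax$ and average $\bar k$. Let $Z\in\{0,1\}^{n\times d}$ be the class membership matrix and let $B=\diag(1/n_r)$. Then $Z\sqrt B$ has orthonormal columns, and
\begin{equation}
Z^\top R=\cT,\qquad \Gamma:=\EE R=ZB\cT.
\label{eq:counts}
\end{equation}
As in the original theorem, we take $\kappa=\sigma_1(\Gamma)/\sigma_d(\Gamma)$ to be finite. So $\Gamma$ has rank $d$, and its thin SVD $\Gamma=USV^\top$ satisfies $\spn(U)=\spn(Z)$. The rows of $VS$ are the interaction latent positions. They are estimated with the help of the matrix $A=\hol{RR^\top}$, whose mean is described by
\[
\Sigma_{\cT}=\cT\cT^\top-\diag(\cT\mathbf{1}),\qquad
\mu_r=\sum_{p=1}^m\frac{\tau_{rp}(\tau_{rp}-1)}{n_r(n_r-1)}\quad(\text{with }0/0=0).
\]

\begin{lemma}[Spectrum of $\EE A$]
\label{lem:mean}
The space $\spn(Z)$ has an orthonormal basis $\tilde U\in\RR^{n\times d}$ of eigenvectors of $\EE A$, whose eigenvalues are those of $\sqrt B\Sigma_{\cT}\sqrt B$. The other $n-d$ eigenvalues of $\EE A$ belong to $\cM=\{-\mu_1,\dots,-\mu_d\}$.
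\end{lemma}

The signal strength is the gap
\[
\Delta=\min_{r,s}\bigl|\lambda_r(\sqrt B\Sigma_{\cT}\sqrt B)+\mu_s\bigr|.
\]

\begin{assump}[Balanced communities]
\label{assump:community}
For some constant $\tilde c>0$, every class has size $n_r\ge\tilde cn$.
\end{assump}

We will compare $\Delta$ with the noise level
\[
b_t=t\sqrt{m\kmax\bar k/\tilde c},\qquad t\ge1.
\]
The next lemma is the only concentration estimate that we need.

\begin{lemma}[Frobenius norm bounds for the noise]
\label{lem:noise}
Let Assumption~\ref{assump:community} hold, let $t\ge1$, and put $E=A-\EE A$. With probability at least $1-2e^{-(t-1)^2/2}$,
\[
\|E\|_F\le b_t\qquad\text{and}\qquad\|E\tilde U\|_F\le b_t\sqrt{\kmax/n}.
\]
\end{lemma}

Let $[\hat U|\hat U_\perp]$ be an orthonormal eigenbasis of $A$, in which $\hat U$ corresponds to the $d$ eigenvalues farthest from $\cM$, with ties broken arbitrarily. Chan and Lubberts select the eigenvalues at distance more than $b$ from $\cM$, where $b$ is the value of $b_t$ at $t=7\sqrt{\log m}$. Their rule is defined when there are exactly $d$ such eigenvalues, and in that case it gives the same $\hat U$. Now take the thin SVD
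\[
\hat U^\top R=\hat X\hat S\hat V^\top,
\]
with $\hat X\in\RR^{d\times d}$ orthogonal. The rows of $\hat V\hat S$ are the estimated latent positions. To align them with the true ones, take an SVD $U^\top\hat U\hat X=W_1DW_2^\top$ and put $W=W_1W_2^\top$. This is the orthogonal matrix written $(O^*)^\top W_U^*\hat X$ in the original proof. The quantity to be bounded is
\[
\varepsilon=\|\hat V\hat S-VSW\|_{2\to\infty}.
\]

\section{Theoretical Properties}
\label{sec:theory}

The original theorem is stated under the following growth condition.

\begin{assump}[Sufficient information]
\label{assump:information}
As $m\to\infty$, we have $\Delta^2\gg m\log^2(m)\kappa^{14}\kmax^6\bar kd^3$.
\end{assump}

Our argument needs only $\Delta>12\kmax b$, which asks $\Delta^2$ to exceed a constant multiple of $m\log(m)\kmax^3\bar k$. The difference is largest when the interactions grow.

\begin{example}
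Take two classes of size $n/2$, and divide the interactions equally among the types $(k,0)$, $(0,k)$ and $(k,k)$, where $3\le k\le n/2$. This is a case of Example~1 in \citet{chan2025}. The eigenvalues of $\sqrt B\Sigma_{\cT}\sqrt B$ are $\frac{2m}{3n}k(3k-2)$ and $\frac{2m}{3n}k(k-2)$, and we have $\Delta\asymp mk^2/n$ and $\kappa=\sqrt3$. Assumption~\ref{assump:information} becomes $m\gg n^2k^3\log^2m$. Our condition holds once $m\ge Cn^2\log m$, for a constant $C$ that does not depend on $k$.
\end{example}

The rows of $\hat V\hat S$ are clustered by \emph{complete linkage} \citep{johnson1967}. The linkage of two clusters is the largest distance from a point of one to a point of the other. Starting from singletons, the algorithm repeatedly merges two clusters of smallest linkage. We say that it \emph{recovers the types} if one of the clusterings it produces is the partition of the interactions by type vector.

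\begin{theorem}[Nonasymptotic perfect clustering]
\label{thm:main}
Let Assumption~\ref{assump:community} hold, let $t\ge1$, and suppose that $\Delta\ge3b_t$. With probability at least $1-2e^{-(t-1)^2/2}$, exactly $d$ eigenvalues of $A$ are at distance more than $b_t$ from $\cM$, and
\begin{equation}
\|\hat V\hat S-VSW\|_{2\to\infty}\le\frac{3\kmax b_t}{\sqrt n\,\Delta}.
\label{eq:main}
\end{equation}
Moreover, complete linkage recovers the types for every realization with $\sqrt n\,\varepsilon<1/4$. In particular, it does so on the above event if $\Delta>12\kmax b_t$.
\end{theorem}

\begin{corollary}[Theorem 8 of \citealp{chan2025}]
\label{cor:original}
Let Assumptions~\ref{assump:community} and~\ref{assump:information} hold. On an event of overwhelming probability,
\begin{equation}
\|\hat V\hat S-VSW\|_{2\to\infty}\le\frac{3}{\sqrt{\tilde c}}\cdot
\frac{\sqrt m\log(m)\kappa^7\kmax^3\sqrt{\bar k}\,d^{3/2}}{\sqrt n\,\Delta}=o(n^{-1/2}).
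\label{eq:original}
\end{equation}
On the same event, for all large $m$, we have $\sqrt n\,\varepsilon\le1/(10\tilde c)$ and complete linkage recovers the types. For all large $m$, the selection rule with cutoff $b$ is defined, and gives this same estimator, with probability at least $1-2m^{-18}$.
\end{corollary}

For comparison, the original analysis of the cutoff $b$ gives probability $1-m^{-2}$.

\begin{remark}
\label{rem:threshold}
The original statement asserts recovery on the high-probability event $\sqrt n\,\varepsilon\le1/(10\tilde c)$. Corollary~\ref{cor:original} proves this outside a set of probability smaller than every power of $1/m$. If $\tilde c>2/5$, Theorem~\ref{thm:main} proves it with no exceptional set. For general $\tilde c$ the exceptional set cannot be removed, as Appendix~\ref{sec:threshold} shows. This is why our deterministic statement uses the threshold $1/4$.
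\end{remark}

\section{Discussion}
\label{sec:discussion}

In the Hyper-SBM, projecting an interaction onto the class indicators returns its type with no noise at all. The whole embedding error therefore comes from estimating one $d$-dimensional subspace, and a Frobenius norm bound for that subspace controls all $m$ interactions at once. The proof never divides by a singular value, which is why $\kappa$ disappears, and it does not use the condition $m\ge n$. We do not claim that the signal strength condition is optimal, since our bound allows all of the subspace error to fall on the nodes of a single interaction. As in the original work, the selection of eigenvalues also refers to the model parameters $\mu_r$.

\appendix

\section{Proofs}
\label{sec:proofs}

We use two results without proof.
\begin{itemize}
\item \emph{McDiarmid's inequality} \citep{mcdiarmid1989}. Let $f$ be a real function of independent random variables that changes by at most $c_p$ when only the $p$th variable changes. Then $\PP(f>\EE f+s)\le\exp(-2s^2/\sum_pc_p^2)$ for all $s\ge0$.
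\item \emph{Weyl's inequality} \citep[Section~4.3]{horn2012}. For real symmetric matrices $M$ and $E$ of the same size, $|\lambda_i(M+E)-\lambda_i(M)|\le\sigma_1(E)\le\|E\|_F$ for every $i$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
For $i\ne j$, the entry $(\EE A)_{ij}=\sum_p\PP(i,j\in e_p)$ depends only on the classes of $i$ and $j$, and it equals $\mu_r$ when both lie in class $r$. The diagonal is zero. Hence $(\EE A)v=-\mu_rv$ whenever $v$ is supported on class $r$ and sums to zero. Such vectors span $\spn(Z)^\perp$, so $\spn(Z)$ is also invariant under the symmetric matrix $\EE A$. By \eqref{eq:counts}, every realization satisfies
\[
Z^\top AZ=Z^\top RR^\top Z-Z^\top\diag(R\mathbf{1})Z=\Sigma_{\cT}.
\]
So in the orthonormal basis $Z\sqrt B$, the restriction of $\EE A$ to $\spn(Z)$ has matrix $\sqrt B\Sigma_{\cT}\sqrt B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
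Let $Y_1,\dots,Y_m$ be independent random matrices with $\|Y_p\|_F\le a_p$. Put $a^2=\sum_pa_p^2$ and $f=\|\sum_p(Y_p-\EE Y_p)\|_F$. Independence gives $\EE f^2=\sum_p\EE\|Y_p-\EE Y_p\|_F^2\le a^2$, so $\EE f\le a$. Changing $Y_p$ changes $f$ by at most $2a_p$, and McDiarmid's inequality yields
\begin{equation}
\PP(f>ta)\le e^{-(t-1)^2/2}.
\label{eq:hoeffding}
\end{equation}

Write $A=\sum_pA_p$, where the matrices $A_p=\hol{R_{*p}R_{*p}^\top}$ are independent. Each $A_p$ has $k_p(k_p-1)$ entries equal to one, and the rest are zero. For $Y_p=A_p$ we have $f=\|E\|_F$, and we may take
\[
a^2=\sum_pk_p^2\le m\kmax\bar k\le(b_t/t)^2.
\]
Since $\tilde U$ is $Z\sqrt B$ times an orthogonal matrix, its rows have norm at most $(\tilde cn)^{-1/2}$. The matrix $A_p\tilde U$ has at most $k_p$ nonzero rows, each a sum of $k_p-1$ rows of $\tilde U$. For $Y_p=A_p\tilde U$ we have $f=\|E\tilde U\|_F$, and we may take
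\[
a^2=\sum_p\frac{k_p^3}{\tilde cn}\le\frac{m\kmax^2\bar k}{\tilde cn}=(b_t/t)^2\,\frac{\kmax}{n}.
\]
Apply \eqref{eq:hoeffding} to both choices and add the two failure probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to a subspace bound.} Both $ZBZ^\top$ and $UU^\top$ are the orthogonal projection onto $\spn(Z)$, so \eqref{eq:counts} gives $\Gamma=UU^\top R$. Therefore
\begin{equation}
VS=\Gamma^\top U=R^\top U,\qquad\text{while}\qquad\hat V\hat S=R^\top\hat U\hat X
\label{eq:frames}
\end{equation}
by definition. Row $p$ of $R^\top$ has norm $\sqrt{k_p}$, so
\[
\varepsilon=\|R^\top(\hat U\hat X-UW)\|_{2\to\infty}\le\sqrt{\kmax}\,\|\hat U\hat X-UW\|_F.
\]
Let $s_1,\dots,s_d\in[0,1]$ be the singular values of $U^\top\hat U\hat X$. The choice of $W$ makes the trace of $W^\top U^\top\hat U\hat X$ equal to $\sum_is_i$. Also $\sum_is_i^2=\|\hat U^\top U\|_F^2=d-\|\hat U_\perp^\top U\|_F^2$. Hence
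\[
\|\hat U\hat X-UW\|_F^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\|\hat U_\perp^\top U\|_F^2.
\]
As $U$ and $\tilde U$ are orthonormal bases of the same space, we conclude that
\begin{equation}
\varepsilon\le\sqrt{2\kmax}\,\|\hat U_\perp^\top\tilde U\|_F.
\label{eq:reduction}
\end{equation}

\emph{The subspace bound.} Work on the event of Lemma~\ref{lem:noise}. By Lemma~\ref{lem:mean} and Weyl's inequality, $n-d$ eigenvalues of $A$ lie within $b_t$ of $\cM$, and the other $d$ are at distance at least $\Delta-b_t>b_t$ from $\cM$. This proves the first claim, and shows that $\hat U_\perp$ corresponds to the former group.

Let $w$ be a column of $\hat U_\perp$ and $u$ a column of $\tilde U$, with $Aw=\hat\lambda w$ and $(\EE A)u=\lambda u$. Then
\[
w^\top Eu=(\hat\lambda-\lambda)\,w^\top u,\qquad|\hat\lambda-\lambda|\ge\Delta-b_t\ge2\Delta/3.
\]
Squaring and summing over all pairs $(w,u)$ gives
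\[
\|\hat U_\perp^\top\tilde U\|_F\le\frac{3}{2\Delta}\|\hat U_\perp^\top E\tilde U\|_F
\le\frac{3}{2\Delta}\|E\tilde U\|_F\le\frac{3b_t}{2\Delta}\sqrt{\frac{\kmax}{n}}.
\]
Together with \eqref{eq:reduction}, this proves \eqref{eq:main}.

\emph{Clustering.} Consider any realization with $\sqrt n\,\varepsilon<1/4$. Write $U=Z\sqrt B\,O$ with $O$ orthogonal. By \eqref{eq:counts} and \eqref{eq:frames}, row $p$ of $VSW$ is $\tau_p^\top\sqrt B\,OW$. These rows coincide for equal types. For different types they are at least $1/\sqrt n$ apart, because the types are integer vectors and $n_r\le n$. So two rows of $\hat V\hat S$ are within $2\varepsilon$ of each other if their types agree, and are at least $1/\sqrt n-2\varepsilon>2\varepsilon$ apart otherwise.

Suppose that each current cluster contains a single type, as is true at the start. If the types have not yet been recovered, then two clusters share a type, and their linkage is at most $2\varepsilon$. Clusters of different types have linkage greater than $2\varepsilon$. The next merge therefore joins two clusters of the same type. Each merge lowers the number of clusters, so the algorithm reaches the partition by type.
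\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Take $t=\log m$, so that $2e^{-(t-1)^2/2}$ decays faster than every power of $1/m$. Since $\kappa,\kmax,d\ge1$,
\[
\frac{\kmax b_t}{\Delta}=\frac{\sqrt m\log(m)\kmax^{3/2}\sqrt{\bar k}}{\sqrt{\tilde c}\,\Delta}
\le\frac{\sqrt m\log(m)\kappa^7\kmax^3\sqrt{\bar k}\,d^{3/2}}{\sqrt{\tilde c}\,\Delta},
\]
which tends to zero by Assumption~\ref{assump:information}. For large $m$, Theorem~\ref{thm:main} therefore applies and gives \eqref{eq:original}. Eventually $\sqrt n\,\varepsilon<\min\{1/4,1/(10\tilde c)\}$ on this event, and the types are recovered. For the last claim, apply Theorem~\ref{thm:main} with $t=7\sqrt{\log m}$. Then $b_t=b=o(\Delta)$, and $(t-1)^2/2\ge18\log m$ for $m\ge3$.
\end{proof}

\section{The Clustering Threshold}
\label{sec:threshold}

This appendix is not needed for the proofs above. It supports Remark~\ref{rem:threshold} by exhibiting realizations for which both assumptions hold and $\sqrt n\,\varepsilon\le1/(10\tilde c)$, but the types are not recovered.

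Take $d=1600$ classes of size $h\to\infty$, so that $n=dh$ and $\tilde c=1/d$. Form $d$ \emph{blocks} from the classes by exchanging one node of class~1 with one node of class~2. List every pair of nodes within a block $h$ times, and let $\cT$ be the type matrix of this list with respect to the classes. The list is a realization of positive probability in the Hyper-SBM with this $\cT$.

Here $m=dh\binom h2$, every $k_p$ equals $2$, $\mu_1=\mu_2=h-2$, and $\mu_r=h$ for $r\ge3$. Moreover,
\[
\sqrt B\Sigma_{\cT}\sqrt B=(h-1)\left(\begin{bmatrix}h-2&2\\2&h-2\end{bmatrix}\oplus hI_{d-2}\right),
\]
and $\sqrt B\cT\cT^\top\sqrt B$ is this matrix plus $h(h-1)I_d$. Thus $\Delta\sim h^2$, $\kappa\to1$ and $m\asymp h^3$, so Assumption~\ref{assump:information} holds.

The realized matrix $A$ has eigenvalue $h(h-1)$ on the block indicators and eigenvalue $-h\in\cM$ on their orthogonal complement. Since $b=o(h^2)$, both selection rules make $\hat U$ a basis for the span of the block indicators when $h$ is large. By \eqref{eq:frames}, all rows of $\hat V\hat S$ and $VSW$ have norm at most $2/\sqrt h$. Hence
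\[
\sqrt n\,\varepsilon\le4\sqrt d=160=1/(10\tilde c).
\]
However, two rows of $\hat V\hat S$ coincide exactly when their interactions lie in the same block. Complete linkage therefore merges all interactions within each block before it joins different blocks. The type $(1,1,0,\dots,0)$ occurs in both of the first two blocks, so any cluster containing all interactions of this type also contains those of type $(2,0,\dots,0)$. No clustering in the hierarchy is the partition by type.

\end{document}
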